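# A Complexity Dichotomy for Lifting a Fixed Inequality

Claude

*Autonomous unpublished manuscript*

For every fixed rational maximal lattice-free convex set, we show that the valid lifting coefficients of any number of integer variables form a polyhedron that can be written down in polynomial time. The minimal lifting need not be unique. This is one side of a general dichotomy. Fix a tight valid inequality for a rational mixed-integer linear set, and let the lifted variables have arbitrary columns and upper bounds. If the lifting function is subadditive for small increments and is linear plus periodic, then the lifting polyhedra have polynomial size. Otherwise, testing a lifting is coNP-hard and the polyhedra have superpolynomial extension complexity. A rational lattice-free polytope lies on the tractable side exactly when it is maximal.

*Subject classifications:* integer programming: cutting planes, lifting; computational complexity.

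## 1. Introduction

Lifting (Padberg 1973) starts from an inequality that is valid while certain integer variables are held at zero, and asks for coefficients for those variables. We study the case in which the inequality is fixed and the new variables are the input. This is how multirow cuts are generated: a convex set is chosen in advance, and the simplex tableau supplies the columns.

Let $X$ be the set of points of a rational polyhedron $P$ in which some prescribed coordinates are integral. Let $A,b,c$ be rational, where $A$ has $n$ rows, and suppose that $c_0=\min\{cz \mid z\in X,\ Az=b\}$ is finite. We call the inequality $cz\ge c_0$, together with these data, a *seed*. Given a matrix $R$ with columns $r^1,\dots,r^m\in\mathbb R^n$ and bounds $u\in\{1,2,\dots,\infty\}^m$, consider

$$Az+Ry=b,\qquad z\in X,\qquad y\in Y:=\{y\in\mathbb Z^m_+\mid y\le u\}. \tag{1}$$

The *lifting function* is $\varphi(r)=c_0-\inf\{cz\mid z\in X,\ Az=b-r\}$. It satisfies $\varphi(0)=0$ and may take the value $-\infty$. The inequality $cz+\pi y\ge c_0$ is valid for (1) exactly when $\pi$ lies in the *lifting polyhedron* (see Zemel 1978)

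$$L(R,u)=\{\pi\in\mathbb R^m\mid \pi y\ge\varphi(Ry)\ \text{ for all } y\in Y\}. \tag{2}$$

We call $\pi y\ge\varphi(Ry)$ the *constraint of* $y$, and $|y|=\sum_jy_j$ its *size*. When $\varphi$ is subadditive, the constraints of size one suffice. Up to a change of sign, this is the sequence-independent lifting of Wolsey (1977), Gu et al. (2000), and Atamtürk (2004).

Our main examples come from the following model. Let $S$ consist of the integral points of a rational polyhedron in $\mathbb R^n$, with $\operatorname{conv}(S)$ full-dimensional, and let $f\in\operatorname{conv}(S)\setminus\mathbb Z^n$. Consider

$$x=f+\sum_{r\in\mathbb R^n}rs_r+Ry,\qquad x\in S,\quad y\in Y,\quad s\ge0\text{ with finite support}. \tag{3}$$

A convex set is *$S$-free* if its interior misses $S$, and *lattice-free* if it is $\mathbb Z^n$-free. Let $B=\{x\mid a_i(x-f)\le1,\ i\in I\}$ be an $S$-free polyhedron, written with one inequality per facet, and let $\psi(r)=\max_{i\in I}a_ir$. Because $\psi$ is sublinear, $\sum_r\psi(r)s_r+\pi y\ge1$ is valid for (3) exactly when $\pi$ satisfies (2) with

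$$\varphi(r)=1-\inf_{x\in S}\psi(x-f-r). \tag{4}$$

We call (4) the lifting function of $B$. If $B$ and $f$ are rational and $B$ meets $S$, it is the lifting function of a seed. Indeed, take $z=(x,s,\sigma)$, $X=\{z\mid x\in S,\ \sigma\ge\psi(s)\}$, $Az=s-x$, $b=-f$, and $cz=\sigma$.

Earlier work on (3) has concentrated on *liftings of $\psi$*. These are functions on $\mathbb R^n$ whose values on the columns of any $R$ give a point of $L(R,\infty)$. Dey and Wolsey (2010) and Conforti et al. (2011) found maximal $S$-free sets for which $\psi$ has a unique minimal lifting. For $S=\mathbb Z^n$, Basu et al. (2013) characterized uniqueness by a covering property, which was studied further by Basu et al. (2012), Averkov and Basu (2015), and Basu and Paat (2015). Uniqueness fails already for triangles and quadrilaterals. Basu et al. (2019) treated sets for which lifting one suitable column first determines all remaining coefficients. To our knowledge, no polynomial description of $L(R,u)$ was known for a maximal lattice-free set with several minimal liftings.

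The complexity of lifting has mostly been studied for knapsack covers, where the seed belongs to the input. Zemel (1989) gave a polynomial algorithm for sequential up-lifting of minimal covers. Hartvigsen and Zemel (1992) and Chen and Dai (2021) proved hardness for more general liftings.

We say that $\varphi$ has *finite order* if there is an integer $h$ such that every $L(R,u)$ is defined by its constraints of size at most $h$.

**Proposition 1.** *Fix a seed whose lifting function has finite order. Given rational $R$ and $u$, one can in polynomial time list inequalities defining $L(R,u)$, optimize a linear function over it, and lift the variables sequentially in any prescribed order.*

Indeed, there are at most $(m+1)^h$ constraints, and each right-hand side is the value of a mixed-integer program in fixed dimension (Lenstra 1983). Each step of sequential lifting solves one such constraint for the new coefficient. The entries of $y$ are at most $h$, so encoding lengths stay polynomial.

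We say that lifting is *hard* for $\varphi$ if both of the following hold:

- deciding whether $\pi\in L(R,u)$, for rational input, is coNP-hard;
- the extension complexity of $L(R,u)$, for rational $R$, is not bounded by any polynomial in $m$.

The extension complexity $\operatorname{xc}$ is the least number of inequalities in a linear extended formulation. Hardness therefore excludes finite order without any complexity assumption.

In §2 we prove that the lifting function of every maximal lattice-free set has finite order. The proof combines two facts from Conforti et al. (2011), concerning periodicity and behavior near the origin. In §3 we prove that the corresponding two properties are also necessary: for an arbitrary seed, lifting is hard as soon as one of them fails. In §4 we return to (3). We show that lifting is hard for every nonmaximal rational lattice-free polytope, and we classify the rational maximal $S$-free sets. We also show that, for a rational maximal lattice-free polytope, a single integer governs the size of the lifting polyhedra. It equals one exactly when the minimal lifting is unique. It is unbounded already in the plane, so the set $B$ must be fixed.

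## 2. Lifting and Maximal Lattice-Free Sets

Consider the following properties of a function $\varphi:\mathbb R^n\to\mathbb R\cup\{-\infty\}$.

**(C1)** There is $\varepsilon>0$ such that $\varphi(r+s)\le\varphi(r)+\varphi(s)$ for all $r,s\in\mathbb R^n$ with $\|s\|_\infty\le\varepsilon$.

**(C2)** There are a vector $a$ and a positive integer $N$ such that $\varphi(r+v)=\varphi(r)+av$ for all $r\in\mathbb R^n$ and $v\in N\mathbb Z^n$.

The next lemma adapts to the torus the pigeonhole argument used for solutions of finite group problems (see Gomory 1969). On the torus, partial sums agree only approximately, and (C1) makes approximate agreement sufficient.

**Lemma 2.** *If $\varphi$ satisfies (C1) and (C2), then every $L(R,u)$ is defined by its constraints of size at most $\lceil N/\varepsilon\rceil^n$.*

*Proof.* Let $h=\lceil N/\varepsilon\rceil^n$. Partition $[0,N)^n$ into $h$ half-open cubes of side at most $\varepsilon$. Given $y\in Y$ with $|y|>h$, choose nonnegative integral vectors $y^1\le y^2\le\dots\le y^{|y|}=y$ with $|y^k|=k$. For some $k<l$, the points $Ry^k$ and $Ry^l$ fall in the same cube modulo $N\mathbb Z^n$.

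Let $y'=y^l-y^k$ and $y''=y-y'$. Both are nonzero elements of $Y$, and $Ry'=s+v$ with $\|s\|_\infty\le\varepsilon$ and $v\in N\mathbb Z^n$. Therefore

$$\varphi(Ry)=\varphi(Ry''+s)+av\le\varphi(Ry'')+\varphi(s)+av=\varphi(Ry'')+\varphi(Ry').$$

The constraint of $y$ thus follows from two constraints of smaller size, and we conclude by induction. □

We use the following extension of a theorem of Lovász (1989).

**Theorem 3 (Basu et al. 2010).** *A full-dimensional $S$-free convex set is maximal exactly when it is a polyhedron each of whose facets has a point of $S$ in its relative interior.*

The second assertion below is contained in the proof of Theorem 5 of Conforti et al. (2011).

**Lemma 4.** *The function (4) is finite and satisfies*

$$\varphi(r+s)\le\varphi(r)+\psi(s)\qquad\text{for all } r,s\in\mathbb R^n. \tag{5}$$

*If $B$ is a maximal $S$-free set, then $\varphi=\psi$ near the origin, and hence (C1) holds.*

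*Proof.* Inequality (5) follows from $\psi(x-f-r)\le\psi(x-f-r-s)+\psi(s)$. Because $\varphi(0)\le0$, it gives $\varphi\le\psi$. Also $\varphi>-\infty$, since $S\neq\emptyset$.

If $B$ is maximal, let $x^i\in S$ lie in the relative interior of facet $i$, and put

$$\varepsilon=\min_{i\ne j}\frac{1-a_j(x^i-f)}{\|a_i-a_j\|_1}>0.$$

For $\|s\|_\infty\le\varepsilon$ we have $\psi(x^i-f-s)=1-a_is$. Thus $\varphi(s)\ge a_is$ for every $i$, and $\varphi(s)=\psi(s)$. □

**Theorem 5.** *Let $S=\mathbb Z^n$ and let $B$ be a full-dimensional maximal lattice-free convex set. There is an integer $h$, depending only on $B$, such that $L(R,u)$ is defined by its constraints of size at most $h$ for all $f\in\operatorname{int}(B)$, all $R$, and all $u$. For fixed rational $B$, the tasks in Proposition 1 take polynomial time, even when the rational point $f$ is part of the input.*

*Proof.* For any one point $f$, Lemma 4 gives (C1), and (C2) holds with $a=0$ and $N=1$. Lemma 2 then provides $h$.

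We show that the same $h$ serves for every $f$. The constraint of $y$ is violated exactly when some $x\in S$ satisfies

$$a_i(x-f-Ry)<1-\pi y,\qquad i\in I. \tag{6}$$

Write $B=\{x\mid\alpha_ix\le\beta_i,\ i\in I\}$, so that $a_i=\alpha_i/(\beta_i-\alpha_if)$. Then (6) becomes

$$\alpha_i\big(x-(R+f\pi)y\big)<(1-\pi y)\beta_i,\qquad i\in I,$$

where $f\pi$ is the matrix with columns $\pi_jf$. Hence, for $f,f'\in\operatorname{int}(B)$, the triples $(f,R,\pi)$ and $(f',R+(f-f')\pi,\pi)$ violate the constraints of the same vectors $y$. This proves the first assertion. The second follows as in Proposition 1. □

Theorem 5 has a geometric reading. By (6), a vector $\pi$ lies in $L(R,u)$ exactly when

$$B(\pi)=\{(x,y)\in\mathbb R^{n+m}\mid a_i(x-f)+(\pi-a_iR)y\le1,\ i\in I\}$$

is $(S\times Y)$-free. For one unbounded variable, this is Theorem 4 of Conforti et al. (2011). Theorem 5 says that, however large $m$ is, it suffices to inspect coordinate sections of $B(\pi)$ of dimension at most $n+h$.

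**Example.** Let $S=\mathbb Z^2$, $f=(\frac12,\frac12)$, and $0<\theta\le1$. Put

$$U(r)=r_1+\theta r_2,\quad V(r)=r_2-\theta r_1,\quad H=\frac{1+\theta}2,\quad \psi=\frac{\max\{|U|,|V|\}}{H}.$$

Let $B_\theta=\{x\mid\psi(x-f)\le1\}$. This is a tilted square, and $\psi$ is invariant under quarter turns. Each edge has one point of $\{0,1\}^2$ in its relative interior. Every other integral point $x$ satisfies

$$H\psi(x-f)\ge H+1-\theta. \tag{7}$$

To see this, rotate $r=x-f$ so that $r_1\ge\frac32$. If $r_2\ge-\frac12$, then $U(r)\ge(3-\theta)/2$. Otherwise $V(r)\le-\frac32$. Thus $B_\theta$ is maximal lattice-free.

We show that constraints of size at most $\lceil1/\theta\rceil$ suffice. In the coordinates $(U,V)$, place axis-parallel squares of side $\theta$ centered at the images of $\mathbb Z^2$, and squares of side $1$ centered at the images of $\mathbb Z^2-f$. Their interiors are disjoint, because $H\psi\ge1$ on $\mathbb Z^2\setminus\{0\}$ and $\psi\ge1$ on $\mathbb Z^2-f$. The lattice has determinant $1+\theta^2$ in these coordinates, so the squares tile the plane.

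On a square of side $1$ we have $\varphi\ge\theta/(1+\theta)$. On the square of side $\theta$ at the origin we have $\varphi=\psi$. Indeed, by symmetry we may assume $|V(r)|\le U(r)\le\theta/2$, and then $x=(1,1)$ gives $\psi(x-f-r)=1-\psi(r)$.

Now let $|y|\ge1+1/\theta$. If a column $r^j$ with $y_j>0$ lies in a square of the first family, then (5) and periodicity give $\varphi(Ry)\le\varphi(Ry-r^j)+\varphi(r^j)$. Otherwise $\sum_jy_j\varphi(r^j)\ge1\ge\varphi(Ry)$. In both cases the constraint of $y$ follows from smaller ones.

## 3. The Dichotomy

In this section $\varphi$ is the lifting function of an arbitrary seed. It need not be finite or continuous.

**Theorem 6.** *Fix a seed. If its lifting function satisfies (C1) and (C2), then it has finite order. Otherwise lifting is hard, and the membership problem is coNP-hard even when all lifted variables are binary.*

The theorem allows columns with entries of either sign. We make no claim about classes of instances in which the columns are restricted.

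We first collect standard facts on value functions, derived from the decomposition of Meyer (1974). Let

$$D=\{a\in\mathbb R^n\mid (c-aA)z\text{ is bounded below on }X\}.$$

A *piece* is a function that is affine with rational coefficients on a rational polytope and equals $-\infty$ elsewhere.

**Lemma 7.**

(i) *$D$ is a nonempty rational polyhedron, and $\varphi(r)-ar$ is bounded above for each $a\in D$.*

(ii) *On every rational box, $\varphi$ is the maximum of finitely many pieces.*

(iii) *(C2) holds exactly when $D$ is a single point, and that point is the vector $a$ in (C2).*

*Proof.* Write $P=P_0+\operatorname{cone}\{g^1,\dots,g^q\}$, where $P_0$ is a rational polytope and the $g^l$ are integral. Let $M$ be the set of nonnegative integer combinations of the $g^l$. Then $X=X_0+M$, where $X_0=X\cap(P_0+\sum_l[0,1]g^l)$ is a finite union of rational polytopes.

(i) The decomposition gives $D=\{a\mid aAg^l\le cg^l\text{ for all }l\}$. If $D$ were empty, Farkas' lemma would give $g\in M$ with $Ag=0$ and $cg<0$, contradicting the finiteness of $c_0$. If $Az=b-r$, then $c_0-cz-ar=c_0-ab-(c-aA)z$, which is bounded above for $a\in D$.

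(ii) The vectors $(Ag,cg)$, $g\in M$, have a common denominator, and $cg\ge aAg$ for $a\in D$. Hence, for each value of $Ag$, some $g$ minimizes $cg$. Because $X_0$ is bounded, only finitely many values of $Ag$ are relevant for $r$ in a box. Each such value, together with one polytope of $X_0$, gives a parametric linear program that contributes finitely many pieces.

(iii) Suppose $D=\{a\}$. For $e=\pm e_i$, linear programming duality gives a rational nonnegative combination $g$ of the $g^l$ with $Ag=e$ and $cg=ae$. Choose $N$ so that $Ng\in M$ for all $2n$ of these vectors. Adding $Ng$ to a feasible $z$ shows that $\varphi(r-Ne)\ge\varphi(r)-Nae$. The two signs together give (C2).

Conversely, (C2) gives $\varphi(v)=av$ on $N\mathbb Z^n$. By (i), every element of $D$ must then equal $a$. □

All our hardness proofs for fixed inequalities use one construction. Call a rational point $p$, with $\varphi(p)$ rational, a *peak* if the following holds. For every positive integer $T$ one can compute, in time polynomial in its encoding length, a rational vector $d$ and rational numbers $\gamma$ and $\eta>0$ such that

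$$\varphi(kd)\le k\gamma\qquad\text{for all integers }k\ge0, \tag{8}$$

$$\varphi(p+kd)\le\varphi(p)+k\gamma-\eta\qquad\text{for all integers }k\ge-T,\ k\ne0. \tag{9}$$

The peak is *high* if these data also satisfy

$$\varphi(lp+kd)\le l(\varphi(p)-\eta)+k\gamma\qquad\text{for all integers }l\ge2,\ k\ge-lT. \tag{10}$$

The next lemma applies to any function $\varphi$, including (4).

**Lemma 8.** *If $\varphi$ has a peak, then lifting is hard, and membership is coNP-hard for binary variables. If $\varphi$ has a high peak, then lifting is also hard when all bounds are infinite.*

*Proof.* Given positive integers $w_1,\dots,w_m$ and $T$, define $m+1$ columns and coefficients by

$$r^0=p-Td,\quad\bar\pi_0=\varphi(p)-T\gamma-\eta,\qquad r^j=w_jd,\quad\bar\pi_j=w_j\gamma\quad(1\le j\le m).$$

Write a vector of variables as $(y_0,y)$, and let $k=wy-Ty_0$. At the point $\bar\pi$, its constraint reads

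$$y_0(\varphi(p)-\eta)+k\gamma\ge\varphi(y_0p+kd).$$

This holds by (8) if $y_0=0$, and by (9) if $y_0=1$ and $k\ne0$. The case $y_0\ge2$ is excluded by setting $u_0=1$, or is covered by (10) for a high peak. The remaining constraints have $y_0=1$ and $wy=T$, and each is violated by exactly $\eta$.

Thus $\bar\pi\notin L:=L(R,u)$ exactly when $wy=T$ has a solution. Deciding this is NP-complete, both for binary $y$ and for nonnegative integral $y$ (see Schrijver 1986, Chapter 18).

For the extension complexity, let $y_1,\dots,y_m$ be unbounded, and suppose that $K=\operatorname{conv}\{y\in\mathbb Z^m_+\mid wy=T\}$ is nonempty. The preceding analysis gives

$$\Delta:=\{\delta\ge0\mid\delta y\ge1\text{ for all }y\in K\}=\{\delta\ge0\mid\bar\pi+(0,\eta\delta)\in L\}.$$

Hence $\operatorname{xc}(\Delta)\le\operatorname{xc}(L)+m$. The blocker of $\Delta$ is $K+\mathbb R^m_+$, so

$$K=\{y\ge0\mid wy=T,\ \min_{\delta\in\Delta}\delta y\ge1\}.$$

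As in Martin (1991), express this minimum over an extended formulation of $\Delta$ and replace it by the dual program. This yields $\operatorname{xc}(K)\le\operatorname{xc}(L)+2m+1$.

Pokutta and Van Vyve (2013) proved that the unbounded knapsack polytopes $\operatorname{conv}\{y\in\mathbb Z^m_+\mid wy\le T\}$ have extension complexity not bounded by any polynomial in $m$. Each of them is the projection of a polytope $K$ with one extra variable of weight one. The lemma follows. □

*Proof of Theorem 6.* The first assertion is Lemma 2. Suppose that (C1) or (C2) fails. By Lemma 8, it suffices to find a peak.

*Case 1: $D$ has more than one point.* Choose rational $a',a''\in D$ and a rational vector $e$ with $a'e<a''e$. Write $a'e=\mu-\kappa$ and $a''e=\mu+\kappa$. By Lemma 7(i), there is $C\ge0$ such that

$$\varphi(te)\le C+\mu t-\kappa|t|\qquad\text{for all }t\in\mathbb R.$$

Take an integer $N\ge(C+1)/\kappa$. Then $p=0$ is a peak, with $d=Ne$, $\gamma=N\mu$, and $\eta=1$ for every $T$.

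*Case 2: $D=\{a\}$.* Now (C2) holds, so (C1) fails. Replacing $c$ by $c-aA$ subtracts a linear function from $\varphi$ and translates each lifting polyhedron. We may therefore assume that $\varphi$ is periodic and bounded above.

For rational $e$, define

$$\sigma(e)=\sup_{t>0}\frac{\varphi(te)}t.$$

This supremum is nonnegative and is attained at a rational $t>0$. Indeed, $t\mapsto\varphi(te)$ has a rational period $t_0$ and vanishes at $t_0$, so only $t\in(0,t_0]$ matters. On each piece the ratio is monotone. On a piece whose domain contains $0$ it is nondecreasing, because $\varphi(0)=0$. Thus the supremum is attained at a positive endpoint of a piece.

**Claim.** *There are rational $r,e$ with $\varphi(r+e)>\varphi(r)+\sigma(e)$.*

Suppose instead that

$$\varphi(r+e)\le\varphi(r)+\sigma(e)\qquad\text{for all }r,e\in\mathbb Q^n. \tag{11}$$

Taking $e=-r$ shows that $\varphi$ is finite on $\mathbb Q^n$. Since $\sigma$ is positively homogeneous, moving along coordinate directions shows that $\varphi$ is Lipschitz on $\mathbb Q^n$.

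By Lemma 7(ii), each rational box is partitioned into finitely many relatively open rational polyhedra on which $\varphi$ is affine or identically $-\infty$. Rational points are dense in each of them. Hence $\varphi$ is finite and Lipschitz on $\mathbb R^n$. Being continuous and piecewise affine with $\varphi(0)=0$, it is positively homogeneous on some box $\|s\|_\infty\le\varepsilon$.

Let $s$ be a rational point of this box, and let the rational number $t^*$ attain $\sigma(s)$. For small rational $t>0$, (11) gives

$$t^*\sigma(s)=\varphi(t^*s)\le\varphi(ts)+(t^*-t)\sigma(s)=t\varphi(s)+(t^*-t)\sigma(s).$$

Thus $\sigma(s)\le\varphi(s)$. By (11) and continuity, (C1) holds. This contradiction proves the claim.

Take $r,e$ as in the claim. By periodicity, the pieces of $t\mapsto\varphi(r+te)$ have only finitely many slopes. Choose a rational $\mu>\sigma(e)$, different from all these slopes, with $\varphi(r+e)-\mu>\varphi(r)$. Consider

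$$G(t)=\varphi(r+te)-\mu t,\qquad t\ge0.$$

Since $\mu>0$ and $\varphi$ is bounded above, $G$ tends to $-\infty$ at least linearly. No piece of $G$ is constant on a nondegenerate interval, and $G(1)>G(0)$. Hence $G$ attains its maximum at finitely many points, all positive and rational.

Let $t^*$ be the largest maximizer. Choose a rational $\rho\in(0,t^*]$ such that $[t^*-\rho,\infty)$ contains no other maximizer. On this interval, each piece either stays strictly below $G(t^*)$ or falls away from $t^*$ with nonzero slope. Together with the decay at infinity, this gives a rational $\kappa>0$ such that

$$G(t)\le G(t^*)-\kappa|t-t^*|\qquad\text{for }t\ge t^*-\rho.$$

Put $p=r+t^*e$, $d=(\rho/T)e$, $\gamma=\mu\rho/T$, and $\eta=\kappa\rho/T$. The last inequality gives (9), and $\mu>\sigma(e)$ gives (8). Thus $p$ is a peak. □

## 4. Applications

We now return to model (3). The hardness results of this section hold for nonnegative integer variables without upper bounds, as in the corner relaxation.

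### 4.1. Nonmaximal Polytopes

Let $S=\mathbb Z^n$ and let $B$ be a polytope. Then $\psi$ is positive away from the origin. The function (4) is continuous, piecewise affine, $\mathbb Z^n$-periodic, and at most $1$. Moreover,

$$\varphi(-f-s)=1-\psi(s)\qquad\text{for all sufficiently small }s. \tag{12}$$

**Theorem 9.** *Let $S=\mathbb Z^n$. Fix a rational lattice-free polytope $B$ and a rational point $f$ in its interior. The lifting function has finite order if and only if $B$ is maximal. If $B$ is not maximal, then lifting is hard for $u=\infty$, and computing the sequential lifting of unbounded variables in a prescribed order is NP-hard.*

*Proof.* By Theorem 5, we may assume that $B$ is not maximal. By Theorem 3, some facet, say facet $1$, has no integral point in its relative interior. The nonempty open cone $\{r\mid a_1r>a_ir\text{ for }i\ne1\}$ contains a point $e$ of $\mathbb Z^n-f$, and $\varphi(e)=1$.

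Let $\sigma=\sup_{t>0}\varphi(te)/t\ge1$. Because $\varphi\le1$, only $t\le1$ matters. Because $\varphi(0)\le0$, the supremum is attained at a rational $t^*>0$, as in §3.

We claim that $\sigma<\psi(e)$. Write $\varphi(t^*e)=1-\psi(x-f-t^*e)$ with $x\in\mathbb Z^n$. If $a_i(x-f)\ge1$ for some $i\ne1$, then $\varphi(t^*e)\le t^*a_ie<t^*\psi(e)$. Otherwise $a_1(x-f)>1$ by the choice of the facet, and $\varphi(t^*e)<t^*a_1e=t^*\psi(e)$.

Fix a rational $\rho>0$ such that $\rho\psi(e)\le\frac12$ and (12) holds for $s=te$, $0\le t\le\rho$. Given $T$ and any rational $\lambda\in(0,\rho/T]$, put

$$p=-f,\qquad d=\lambda e,\qquad\gamma=\lambda\sigma,\qquad\eta=\lambda\min\{\sigma,\psi(e)-\sigma\}.$$

Then $\varphi(p)=1$, and (8) follows from the definition of $\sigma$. Inequality (9) follows from $\varphi\le1$ when $k>0$, and from (12) when $k<0$. Finally, $\eta+T\gamma\le T\lambda\psi(e)\le\frac12$, so the right-hand side of (10) is at least $l/2\ge1$. Thus $p$ is a high peak, and Lemma 8 applies.

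For sequential lifting, use the instance of Lemma 8 with $\lambda=t^*/(qTw_1\cdots w_m)$, where $q=\lceil t^*/\rho\rceil$. Then $t^*e$ is a positive integer multiple of each of $r^1,\dots,r^m$. Consequently, every valid coefficient of $y_j$ is at least $\sigma\lambda w_j=\bar\pi_j$. These values are jointly valid by (8), so lifting $y_1,\dots,y_m$ in turn produces exactly them. If $y_0$ is lifted last, its coefficient exceeds $\bar\pi_0$ exactly when $wy=T$ has a nonnegative integral solution. □

### 4.2. Constraints on the Basic Variables

For general $S$, maximality alone is not sufficient.

**Theorem 10.** *Fix $S$ as in (3), a rational maximal $S$-free polyhedron $B$, and a rational point $f\in\operatorname{conv}(S)\cap\operatorname{int}(B)$. If exactly one $a\in\operatorname{conv}\{a_i\mid i\in I\}$ has $ax$ bounded below on $S$, then the lifting function has finite order. Otherwise lifting is hard, even for $u=\infty$.*

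*Proof.* For the seed described after (4), we have $(c-aA)z=\sigma-as+ax$. Hence

$$D=\{a\in\operatorname{conv}\{a_i\mid i\in I\}\mid ax\text{ is bounded below on }S\}.$$

If $D$ is a single point, Lemmas 2, 4, and 7 give finite order.

Otherwise choose distinct rational $a',a''\in D$, and let $a$ be their midpoint. Let $x^*$ minimize $ax$ over $S$, and put $p=x^*-f$. Since $f\in\operatorname{conv}(S)$, we have $ap\le0$. Since $\psi(s)\ge as$ for all $s$, (4) gives

$$\varphi(r)\le1+a(r-p)\quad\text{for all }r,\qquad\varphi(p)=1.$$

Take a rational $e$ with $a'e<a''e$. By Lemma 7(i), there are $C,\kappa>0$ such that both $\varphi(te)$ and $\varphi(p+te)$ are at most $C+t\,ae-\kappa|t|$. Let $d=\lceil C/\kappa\rceil e$, $\gamma=ad$, and $\eta=\frac12$. Then (8) and (9) hold. For $l\ge2$,

$$\varphi(lp+kd)\le1+(l-1)ap+k\gamma\le\frac l2+k\gamma,$$

which is (10). Lemma 8 completes the proof. □

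Suppose that $S=\mathbb Z^{n-1}\times\mathbb Z_+$ and that the set $B$ in Theorem 10 is a translated pointed cone with apex $v$. Every $a\in D$ is a multiple of $e_n$ and satisfies $a(v-f)=1$, so the order is finite. This covers all rational wedges and simple cones of Conforti et al. (2011), including those without a unique minimal lifting.

In contrast, if $B$ is bounded and $S\ne\mathbb Z^n$, then $D$ contains a segment starting at the origin, and lifting is hard. This happens already for $n=1$, $S=\mathbb Z_+$, and $B=[0,1]$. That is the setting of the Gomory mixed-integer cut with the sign constraint on the basic variable retained.

### 4.3. The Order of a Polytope

Let $S=\mathbb Z^n$ and let $B$ be a maximal lattice-free polytope. Its *order* $h(B)$ is the least positive integer $h$ such that every $L(R,\infty)$ is defined by its constraints of size at most $h$. By the proof of Theorem 5, it does not depend on $f$.

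The *$h$-SUM problem* takes $h$ lists, with $m$ integers in total, and asks whether one entry can be chosen from each list so that the sum is zero.

**Theorem 11.** *Fix a rational maximal lattice-free polytope $B$ of order $h$, and a rational point $f$ in its interior.*

(i) *$h=1$ if and only if $\psi$ has a unique minimal lifting.*

(ii) *The largest number of facets of $L(R,\infty)$, over matrices $R$ with $m$ columns, is $\Theta(m^h)$.*

(iii) *Membership in $L(R,\infty)$ can be decided with $O(m^{\lceil h/2\rceil}\log^{|I|}m)$ arithmetic operations, comparisons, and roundings. If $h\ge2$, then $h$-SUM reduces to nonmembership with $O(m)$ operations.*

It is conjectured that the exponent $\lceil h/2\rceil$ cannot be improved for $h$-SUM (see Abboud and Lewi 2013). Under that conjecture, the exponent in (iii) is optimal. Part (i) identifies the case $h=1$ of the independence from $f$ with the invariance theorem of Averkov and Basu (2015).

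*Proof.* (i) If $h=1$, then $\varphi$ is a lifting. Every lifting is at least $\varphi$, so $\varphi$ is the only minimal one.

Conversely, suppose that the minimal lifting is unique. By Theorems 4 and 5 of Basu et al. (2013), every $r$ has an integral translate $r'$ with $\psi(r')+\psi(x-f-r')=1$ for some $x\in\mathbb Z^n$. Then $\varphi(r)=\varphi(r')\ge\psi(r')$. By (5) and periodicity, $\varphi$ is subadditive, so $h=1$.

*Upper bounds in (ii) and (iii).* There are $O(m^h)$ constraints of size at most $h$.

To test $\pi$, first reduce the columns modulo $\mathbb Z^n$ to $[0,1)^n$. If some $\pi_j<0$, reject: $\varphi$ is bounded below, so a large $y_j$ gives a violation. Otherwise, any solution of (6) with $|y|\le h+1$ has $x\in B+[0,h+1]^n$. This leaves a constant number of integral points $x$.

List the vectors $(\pi y-a_iRy)_{i\in I}$ for $|y|\le\lceil h/2\rceil$. For each $x$, we must decide whether two listed vectors have a sum strictly below $(1-a_i(x-f))_{i\in I}$ in every component. This is a dominance search in dimension $|I|$, which takes the stated number of operations (Bentley 1980).

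*Lower bounds in (ii) and (iii).* Part (ii) is clear for $h=1$, so let $h\ge2$.

**Claim.** *There are rational $R,\pi$ and a vector $y^*$ of size $h$ such that $Ry^*\in\mathbb Z^n-f$, $\pi y^*=1$, and the constraint of every other nonzero $y$ of size at most $h$ has positive slack.*

By the minimality of $h$, some pair $(R,\pi)$ satisfies all constraints of size less than $h$ and violates one of size $h$. After increasing $\pi$ slightly, continuity allows us to take $R$ rational. The full-dimensional rational polyhedron $L(R,\infty)$ then has a facet induced by some $y^*$ of size $h$ and by no vector of smaller size.

Replace $\pi$ by a rational point in the relative interior of this facet. Any nonzero $y$ whose constraint is tight at $\pi$ induces the same facet, so it is a positive multiple of $y^*$. Hence $y^*$ is the only such vector of size at most $h$.

Write $\varphi(Ry^*)=1-\psi(s)$, where $s=x-f-Ry^*$ and $x\in\mathbb Z^n$. Add $s/h$ to every column and $\psi(s)/h$ to every coefficient. By (5), no slack decreases. This proves the claim.

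Write $y^*=e_{j_1}+\dots+e_{j_h}$. Consider an $h$-SUM instance whose entries have absolute value at most $W$. Let $g_k=(h+1)^k$ for $k<h$, and let $g_h=-\sum_{k<h}g_k$. For each entry $v$ of list $k$, create a variable with column and coefficient

$$r^{j_k}+\lambda\big(v+(hW+1)g_k\big)e_1,\qquad\pi_{j_k}-\eta/h.$$

Here $\eta=\lambda\min\{\psi(e_1),\psi(-e_1)\}$, and $\lambda$ is a sufficiently small positive rational constant divided by $W+1$.

A nonempty multiset of at most $h$ new variables determines a vector $y$ in the old variables and a total shift $\lambda qe_1$, with $q\in\mathbb Z$. If $y\ne y^*$, its constraint holds by the claim, because $\varphi$ is Lipschitz and $\lambda$ is small. If $y=y^*$, then (12) shows that its slack is $\psi(-\lambda qe_1)-\eta$. This is negative exactly when $q=0$.

Suppose that the multiset has size $h$ and takes $n_k$ entries from list $k$. Then $q=0$ exactly when these entries sum to zero and $\sum_kn_kg_k=0$. The last equation reads $\sum_{k<h}(n_k-n_h)(h+1)^k=0$, and it holds exactly when every $n_k$ equals $1$.

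The violated constraints of size at most $h$ therefore correspond exactly to the solutions of the $h$-SUM instance. Since $B$ has order $h$, this proves (iii).

For (ii), let each list consist of at least $\lfloor m/h\rfloor$ zeros. Choose one variable from each list, and add $\eta$ to the coefficients of all the others. The resulting point violates exactly one constraint of size at most $h$. Thus at least $\lfloor m/h\rfloor^h$ of these constraints are irredundant, and they define distinct facets. □

**Example (Continued).** The squares $B_\theta$ show that the dependence on $B$ in Theorem 5 cannot be removed.

**Theorem 12.** *For $0<\theta\le1$, the order of $B_\theta$ is $\lceil1/\theta\rceil$. If the rational number $\theta$ is part of the input, then deciding whether $\pi\in L(R,\infty)$ is coNP-hard.*

*Proof.* The upper bound was proved in §2. For the lower bound, let $\theta<1$, $k=\lceil1/\theta\rceil-1$, and $\eta=(1-k\theta)/(2k)>0$.

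Encode a column $r$ with coefficient $\pi$ by

$$\xi=\big(H\pi-U(r),\ H\pi+U(r),\ H\pi-V(r),\ H\pi+V(r)\big).$$

Every vector with $\xi_1+\xi_2=\xi_3+\xi_4$ arises in this way. Let $\zeta(x)$ encode the column $x-f$ with coefficient $1$. By (6), the constraint of $y$ fails exactly when $\sum_jy_j\xi^j<\zeta(x)$ in every component, for some $x\in\mathbb Z^2$. For $x\in\{0,1\}^2$, the vectors $\zeta(x)$ are

$$(\theta,1,1+\theta,0),\quad(0,1+\theta,\theta,1),\quad(1+\theta,0,1,\theta),\quad(1,\theta,0,1+\theta).$$

By (7), every other $\zeta(x)$ has a component at most $\theta-1$. Take two variables, with

$$\xi^1=(-\eta,\ \theta+\eta,\ \theta,\ 0),\qquad\xi^2=\big(\theta+(k-1)\eta,\ (k-1)\eta,\ \theta+(2k-1)\eta,\ -\eta\big).$$

Then $k\xi^1+\xi^2=(\theta,1,1+\theta,0)-\eta(1,1,1,1)$, so a constraint of size $k+1$ fails.

Now let $1\le|y|\le k$. All components of $y_1\xi^1+y_2\xi^2$ are at least $-k\eta>\theta-1$. The second is nonnegative and the third is at least $\theta$. Only the first listed vector $\zeta(x)$ could therefore give a violation. Its fourth component requires $y_2\ge1$. But then $y_1\le k-1$, and the first component of the sum is at least $\theta$. Thus all constraints of size at most $k$ hold, and $h(B_\theta)=k+1$.

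For the second assertion, let $\varphi_\theta$ be the lifting function of $B_\theta$. The same formulas with $\theta=0$ describe the unit square, with $\psi_0=2\|\cdot\|_\infty$ and $\varphi_0(r)=2\min_i\operatorname{dist}(r_i,\mathbb Z)$. From $(1-2\theta)\psi_0\le\psi\le\psi_0$ we obtain $0\le\varphi_\theta-\varphi_0\le2\theta$.

Given positive integers $w_1,\dots,w_m$ and $T$, let

$$\theta=\frac1{16T},\qquad r^0=\Big(\frac14,\frac12\Big),\quad\pi_0=\frac34-\frac1{8T},\qquad r^j=\Big(\frac{w_j}{4T},0\Big),\quad\pi_j=\frac{w_j}{4T}.$$

Constraints with $y_0\ge2$ hold because $\varphi_\theta\le1$. Nonzero constraints with $y_0=0$ have slack at least $1/(4T)$ with respect to $\varphi_0$, so they hold for $\varphi_\theta$.

For $y_0=1$, the slack with respect to $\varphi_0$ is at least $|wy-T|/(4T)-1/(8T)$. This is at least $2\theta$ when $wy\ne T$. When $wy=T$, the slack equals $-1/(8T)$. Hence $\pi$ is valid for $B_\theta$ exactly when $wy=T$ has no nonnegative integral solution. □

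## References

Abboud, A., K. Lewi. 2013. Exact weight subgraphs and the $k$-sum conjecture. *ICALP 2013. Lecture Notes in Computer Science*, Vol. 7965. Springer, Berlin, 1–12.

Atamtürk, A. 2004. Sequence independent lifting for mixed-integer programming. *Oper. Res.* **52** 487–490.

Averkov, G., A. Basu. 2015. Lifting properties of maximal lattice-free polyhedra. *Math. Programming* **154** 81–111.

Basu, A., M. Campêlo, M. Conforti, G. Cornuéjols, G. Zambelli. 2013. Unique lifting of integer variables in minimal inequalities. *Math. Programming* **141** 561–576. Theorem numbers refer to arXiv:1701.06628.

Basu, A., M. Conforti, G. Cornuéjols, G. Zambelli. 2010. Minimal inequalities for an infinite relaxation of integer programs. *SIAM J. Discrete Math.* **24** 158–168.

Basu, A., G. Cornuéjols, M. Köppe. 2012. Unique minimal liftings for simplicial polytopes. *Math. Oper. Res.* **37** 346–355.

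Basu, A., S. S. Dey, J. Paat. 2019. Nonunique lifting of integer variables in minimal inequalities. *SIAM J. Discrete Math.* **33** 755–783.

Basu, A., J. Paat. 2015. Operations that preserve the covering property of the lifting region. *SIAM J. Optim.* **25** 2313–2333.

Bentley, J. L. 1980. Multidimensional divide-and-conquer. *Comm. ACM* **23** 214–229.

Chen, W.-K., Y.-H. Dai. 2021. On the complexity of sequentially lifting cover inequalities for the knapsack polytope. *Sci. China Math.* **64** 211–220.

Conforti, M., G. Cornuéjols, G. Zambelli. 2011. A geometric perspective on lifting. *Oper. Res.* **59** 569–577.

Dey, S. S., L. A. Wolsey. 2010. Two row mixed-integer cuts via lifting. *Math. Programming* **124** 143–174.

Gomory, R. E. 1969. Some polyhedra related to combinatorial problems. *Linear Algebra Appl.* **2** 451–558.

Gu, Z., G. L. Nemhauser, M. W. P. Savelsbergh. 2000. Sequence independent lifting in mixed integer programming. *J. Combin. Optim.* **4** 109–129.

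Hartvigsen, D., E. Zemel. 1992. The complexity of lifted inequalities for the knapsack problem. *Discrete Appl. Math.* **39** 113–123.

Lenstra, H. W., Jr. 1983. Integer programming with a fixed number of variables. *Math. Oper. Res.* **8** 538–548.

Lovász, L. 1989. Geometry of numbers and integer programming. M. Iri, K. Tanabe, eds. *Mathematical Programming: Recent Developments and Applications*. Kluwer, Dordrecht, 177–210.

Martin, R. K. 1991. Using separation algorithms to generate mixed integer model reformulations. *Oper. Res. Lett.* **10** 119–128.

Meyer, R. R. 1974. On the existence of optimal solutions to integer and mixed-integer programming problems. *Math. Programming* **7** 223–235.

Padberg, M. 1973. On the facial structure of set packing polyhedra. *Math. Programming* **5** 199–215.

Pokutta, S., M. Van Vyve. 2013. A note on the extension complexity of the knapsack polytope. *Oper. Res. Lett.* **41** 347–350.

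Schrijver, A. 1986. *Theory of Linear and Integer Programming*. Wiley, Chichester.

Wolsey, L. A. 1977. Valid inequalities and superadditivity for 0-1 integer programs. *Math. Oper. Res.* **2** 66–77.

Zemel, E. 1978. Lifting the facets of zero-one polytopes. *Math. Programming* **15** 268–277.

Zemel, E. 1989. Easily computable facets of the knapsack polytope. *Math. Oper. Res.* **14** 760–764.
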